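# On the Exact Second-Order Optimality of Hedge in Combinatorial Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear optimization over a set $\mathcal X\subseteq\{0,1\}^d$ when every action has loss in $[-1,1]$. Fan, Maiti, Jamieson, Ratliff and Farina showed that the regret bound $O(\sqrt{T\ln|\mathcal X|})$ of Hedge can be improved by a factor $\sqrt{\ln d}$ on some sets, and never by more. That bound is a relaxation of the second-order bound $\sqrt{2V\ln|\mathcal X|}$, where $V$ bounds the cumulative variance of the learner's loss. We ask whether the structure of $\mathcal X$ can also improve the second-order bound, and prove that it never can. On every combinatorial set, the minimax regret under a variance budget $V\le T/(8d)$ is $(1\pm o(1))\sqrt{2V\ln|\mathcal X|}$ as $|\mathcal X|$ and $V/\ln|\mathcal X|$ grow. For larger budgets, we show that the largest possible improvement has order $1+\sqrt{\ln d/\ln(T/V)}$, and we attain it on $m$-sets. Finally, we identify the geometric cause. For an arbitrary finite $\mathcal X\subset\mathbb R^d$, the second-order constant $\ln|\mathcal X|$ is optimal if and only if the points on each face of its convex hull lie on a convex quadric.

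## 1 Introduction

Hedge [1] is the standard algorithm for prediction with expert advice. With $N$ experts and losses in $[-1,1]$, its regret after $T$ rounds is at most $\sqrt{2T\ln N}$. Its analysis gives more: up to an additive $O(\ln N)$, the horizon can be replaced by a bound $V$ on the cumulative variance of the learner's own loss. Second-order bounds of this kind [2] underlie adaptive methods such as AdaHedge [3].

In combinatorial settings, the experts are the points of a set $\mathcal X\subseteq\{0,1\}^d$, such as paths, matchings or $m$-sets, and the losses are linear. Fan et al. [4] determined how much this structure can help in terms of $T$. Every algorithm has worst-case regret $\Omega(\sqrt{T\ln|\mathcal X|/\ln d})$. On suitable $m$-sets, Online Mirror Descent (OMD) attains this rate and Hedge does not.

One might expect structure to help even more in terms of $V$. With linear losses, the expected regret depends only on the mean of the learner's distribution, and many distributions share a mean. The learner can therefore raise its variance at no cost in regret, which makes a second-order bound easier to satisfy. On the set $\{-1,0,1\}$, for instance, it can replace the action $0$ by a fair coin. This freedom is absent from the experts problem. It leads to our question:

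> *Is there any combinatorial set on which some algorithm has a better second-order guarantee than Hedge?*

### 1.1 Our Contributions

Let $\mathcal R(\mathcal X;T,V)$ be the least regret that can be guaranteed on all $T$-round runs with cumulative variance at most $V$. The case $V=T$ is the game of [4]. The best general lower bound we know of is $\Omega(\sqrt{V\ln|\mathcal X|/\ln d})$, which follows by running the adversary of [4] for $\lfloor V\rfloor$ rounds.

- **Universal Optimality.** Theorem 2 shows that $\mathcal R(\mathcal X;T,V)=(1\pm o(1))\sqrt{2V\ln|\mathcal X|}$ when $T\ge 8dV$, uniformly over all combinatorial sets. This removes the factor $\sqrt{\ln d}$ and identifies the leading constant.
- **The Transition Between the Two Regimes.** Theorem 4 gives the lower bound $\Omega\big(\sqrt{V\ln|\mathcal X|\min\{1,\ln(T/V)/\ln d\}}\big)$ for every combinatorial set. Theorem 6 matches it on $m$-sets for long horizons. Thus Hedge is optimal up to constants on all sets exactly when $T/V\ge d^{\Omega(1)}$.
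- **A Geometric Characterization.** Theorem 9 determines all finite subsets of $\mathbb R^d$ on which the second-order constant of Hedge is exactly optimal. They include every subset of a sphere, and hence every combinatorial set. On every other set we construct a strictly better algorithm.

### 1.2 Related Works

**Second-Order Bounds.** Bounds in terms of the learner's variance are due to Cesa-Bianchi, Mansour and Stoltz [2]; see also [3]. Freund [5] asked for quantile versions, which are studied in [6, 7]. For unstructured experts, the sharpness of the constant $\sqrt2$ is classical [8]. Its proof gives independent losses to all experts, which linear losses generally cannot do. Koolen and van Erven [9] prove upper bounds for combinatorial games with a different, comparator-dependent notion of variance.

**Combinatorial Settings.** The closest work is [4], whose loss model and $m$-set example we use. Its universal lower bound applies the Sauer–Shelah lemma and then plays random signs. With coordinate-wise bounded losses, Component Hedge [10] is optimal in the worst case over sets, while Hedge is not [11].

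**Lower-Bound Techniques.** The trees in Section 4 are a weighted form of Littlestone's mistake trees [12], and Lemma 5 is in the spirit of the counting of decision trees by rank [13]. Condition (b) of Theorem 9 is an analogue of Kraft's inequality in coding. Trade-offs among comparator-dependent regret bounds were studied by Koolen [14].

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be finite, with $N:=|\mathcal X|\ge2$. We call $\mathcal X$ *combinatorial* if $\mathcal X\subseteq\{0,1\}^d$. Loss vectors belong to
$$\mathcal Y:=\{y\in\mathbb R^d:\ |\langle x,y\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
An algorithm maps $y_1,\dots,y_{t-1}$ to the law $p_t$ of its next action, whose mean we denote by $\bar x_t$. Write $\operatorname{Var}_p(y)$ for the variance of $\langle x,y\rangle$ under $x\sim p$, and define
$$\operatorname{Regret}_T(x):=\sum_{t=1}^T\langle\bar x_t-x,y_t\rangle,\qquad V_T:=\sum_{t=1}^T\operatorname{Var}_{p_t}(y_t).$$
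With $\operatorname{Regret}_T:=\max_x\operatorname{Regret}_T(x)$, the minimax regret under a variance budget is
$$\mathcal R(\mathcal X;T,V):=\inf_{\text{algorithms}}\ \sup\{\operatorname{Regret}_T:\ y_1,\dots,y_T\in\mathcal Y,\ V_T\le V\}.$$
Any guarantee $\operatorname{Regret}_T\le F(V_T)$ with $F$ nondecreasing implies $\mathcal R(\mathcal X;T,V)\le F(V)$.

Our adversaries are deterministic and look at $p_t$. Since $p_t$ is a function of past losses, they produce one fixed loss sequence for each algorithm. An adversary that stops early pads the sequence with zeros.

**The Hedge Algorithm.** Given a prior $\pi$ and a rate $\eta$, Hedge plays $p_t(x)\propto\pi(x)\exp(-\eta\sum_{s<t}\langle x,y_s\rangle)$. We record its standard guarantee.

**Proposition 1.** *Let $\lambda>0$ and $1/\eta=1/(2\lambda)+2/3$. Then Hedge satisfies*
$$\operatorname{Regret}_T(x)\le\Big(\frac1{2\lambda}+\frac23\Big)\ln\frac1{\pi(x)}+\lambda V_T.$$
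*In particular, $\mathcal R(\mathcal X;T,V)\le\sqrt{2V\ln N}+\frac23\ln N$.*

*Proof.* Put $Z(\theta)=\sum_x\pi(x)e^{\langle\theta,x\rangle}$ and $\theta_t=-\eta\sum_{s<t}y_s$. Bernstein's bound on the moment generating function gives
$$\ln\frac{Z(\theta_{t+1})}{Z(\theta_t)}=\ln\mathbb E_{p_t}e^{-\eta\langle x,y_t\rangle}\le-\eta\langle\bar x_t,y_t\rangle+\eta\lambda\operatorname{Var}_{p_t}(y_t).$$
Sum over $t$ and use $Z(\theta)\ge\pi(x)e^{\langle\theta,x\rangle}$. For the last claim, take $\pi$ uniform and $\lambda=\sqrt{\ln N/(2V)}$. ∎

**Probes.** On a combinatorial set, the variance of a single coordinate is determined by its mean, so the learner cannot inflate it. To *probe* coordinate $i$ with reference value $\mu\in[0,1]$, the adversary reads $a=\bar x_t[i]$. It then plays $y_t=\sigma e_i$, where $\sigma\in\{\pm1\}$ satisfies $\sigma(a-\mu)=|a-\mu|$. The regret against $x$ increases by
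$$\sigma(a-x[i])=|a-\mu|+\sigma(\mu-x[i]).\tag{1}$$
The *charge* of the probe is $c:=\mu(1-\mu)+|a-\mu|$. Since $s\mapsto s(1-s)$ is 1-Lipschitz on $[0,1]$,
$$\operatorname{Var}_{p_t}(y_t)=a(1-a)\le c\le1.\tag{2}$$

**General Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{co}(\mathcal X)$ for the convex hull. Implicit constants are universal unless stated otherwise.

## 3 Universal Second-Order Optimality of Hedge

Our main result says that, for small average variance, the minimax regret depends to leading order only on the cardinality of the set.

**Theorem 2.** *For every $\varepsilon>0$ there is $n_\varepsilon$ with the following property. If $\mathcal X\subseteq\{0,1\}^d$, $|\mathcal X|\ge n_\varepsilon$, $V\ge n_\varepsilon\ln|\mathcal X|$ and $T\ge8dV$, then*
$$(1-\varepsilon)\sqrt{2V\ln|\mathcal X|}\ \le\ \mathcal R(\mathcal X;T,V)\ \le\ (1+\varepsilon)\sqrt{2V\ln|\mathcal X|}.$$
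*The lower bound uses only the loss vectors $0$ and $\pm e_i$.*

The adversary runs its own copy of Hedge and uses its marginals as reference values. A learner that inflates its variance must move away from these marginals, and by (1) it pays for doing so.

To obtain the sharp constant, the adversary must retune its learning rate as it spends its two resources, the variance budget and the logarithm of the number of surviving actions. It must therefore prevent the weights from collapsing suddenly onto a few actions. We achieve this by capping the exponential weights. Capped actions could still dominate the variance if they lie far from the others, so we also discard outliers. Each discard shrinks the diameter so much that only boundedly many are needed. The outcome is the following lemma.

**Lemma 3.** *For every $\delta\in(0,1/10]$ there is $\ell_\delta$ such that the following holds. Let $S\subseteq\mathcal X\subseteq\{0,1\}^d$ with $\ell:=\ln|S|\ge\ell_\delta$ and $d\le e^{\ell/\delta}$, and let $0<\eta\le\delta$. From any history, the adversary can make finitely many probes, each of charge at least $1/(8d)$, and find a nonempty $S'\subseteq S$ with*
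$$\ln\frac{|S|}{|S'|}+\frac{\eta^2C}{2}\le(1+10\delta)\,\delta\ell,\tag{3}$$
*where $C$ is the total charge. Moreover, the regret $r(x)$ accumulated during these probes satisfies one of the following:*

1. *$\eta r(x)\ge\delta\ell$ for every $x\in S'$;*
2. *$\eta r(x)\ge\ell^2$ for some $x\in S'$.*

With remaining budget $b$, we apply the lemma with $\eta=\sqrt{2\ell/b}$. The regret gained then pays for almost all of the decrease in $\sqrt{2b\ell}$, and Theorem 2 follows by iteration. Both proofs are in Appendix A.

## 4 The Transition from Variance to Range

By [4], Theorem 2 fails at $V=T$. We now determine how small $V/T$ must be for Hedge to be optimal on every set.

### 4.1 The Regret Lower Bound for All Combinatorial Sets

**Theorem 4.** *Let $d\ge2$, $\mathcal X\subseteq\{0,1\}^d$ and $\max\{2,\ln|\mathcal X|\}\le V\le T/8$. Then*
$$\mathcal R(\mathcal X;T,V)\ge\frac1{45}\sqrt{V\ln|\mathcal X|\cdot\min\Big\{1,\frac{\ln(T/V)}{\ln d}\Big\}}.$$

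The adversary now has time only for probes of charge about $V/T$ or more. When a coordinate becomes too unbalanced, it must give up the lighter side. We account for this by discounting.

A *query tree* is a full binary tree whose internal nodes are labeled by coordinates and whose leaves are labeled by actions in $\mathcal X$. We require that every leaf $x$ below the $b$-child of a node labeled $i$ has $x[i]=b$. Its *$\gamma$-weight* is $\sum_{\text{leaves}}(1-\gamma)^{\text{depth}}$. Let $W_\gamma$ be the largest $\gamma$-weight of a query tree, so that $W_\gamma\le N$. The next lemma takes the place of the Sauer–Shelah lemma.

**Lemma 5.** *For $d\ge2$ and $0<\gamma\le1/4$,*
$$\ln W_\gamma\ge\frac{\ln N}{36}\min\Big\{1,\frac{\ln(1/\gamma)}{\ln d}\Big\}.$$

The proofs of Lemma 5 and Theorem 4 are in Appendix B.

### 4.2 A Matching Upper Bound on $m$-Sets

Let $\mathcal X=\{x\in\{0,1\}^d:\sum_ix[i]=m\}$, where $1\le m\le d/2$.

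**Theorem 6.** *Let $v\in[1/m,1]$. For all $T$ sufficiently large in terms of $d,m,v$,*
$$\mathcal R(\mathcal X;T,vT)\le O\Big(\sqrt{vT\,m\ln(2/v)+T\ln(d/m)}\Big).$$

Take $m=\lfloor\sqrt d\rfloor$, so that $\ln|\mathcal X|=\Theta(m\ln d)$. For $8\le T/V\le\sqrt m$, Theorem 6 gives $O(\sqrt{Vm\ln(T/V)})$, which matches Theorem 4. For larger ratios, Proposition 1 matches it. Hence Theorem 4 is tight at every fixed ratio $T/V\ge8$.

We use two known facts.

- **(F1)** [4, Section 4.1] For $y\in\mathcal Y$ and all $z$, we have $\langle y,z\rangle\le3\|z\|_\infty+\|z\|_1/m$. Equivalently, $y=y'+y''$ with $\|y'\|_1\le3$ and $\|y''\|_\infty\le1/m$.
- **(F2)** [15, Theorem 1.1] Every $x\in\operatorname{co}(\mathcal X)$ is the mean of a distribution $p$ on $\mathcal X$ such that, for all $y$,
$$\operatorname{Var}_p(y)\ge Q_x(y):=\min_{c\in\mathbb R}\sum_ix[i](1-x[i])(y[i]-c)^2.$$

The cited theorem gives (F2) for the maximum-entropy law at relative interior points. Boundary points follow by compactness.

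We run OMD and sample according to (F2). With $\omega=v/d^2$, the regularizer is
$$\varphi(x):=\sum_if(x[i])+g(x)\ln\frac{g(x)}{2em},\qquad g(x):=v+\sum_iu(x[i]),$$
where
$$f(s):=(s+v)\ln\Big(1+\frac sv\Big)+(1-s+\omega)\ln(1-s+\omega)+\frac{(s+\omega)\ln(s+\omega)}{vm},\qquad u(s):=\frac{vs(1-s)}{s+v}.$$
The first term of $f$ is an entropy that stops resolving coordinates below $v$. The term involving $g$ restores curvature for the total mass of those coordinates.

**Lemma 7.** *On $\operatorname{co}(\mathcal X)$ we have $\max\varphi-\min\varphi\le O(m\ln(2/v)+v^{-1}\ln(d/m))$. Moreover, if $x\in\operatorname{co}(\mathcal X)$, $y\in\mathcal Y$ and $\sum_iz[i]=0$, then*
$$\langle y,z\rangle^2\le O(Q_x(y)+v)\cdot z^\top\nabla^2\varphi(x)z.$$

The proofs of Lemma 7 and Theorem 6 are in Appendix B.

## 5 The Optimality of Hedge on Arbitrary Finite Sets

We now let $\mathcal X$ be any finite subset of $\mathbb R^d$. Its *second-order constant* $D(\mathcal X)$ is the infimum of all $D$ such that, for some $\lambda>0$, some algorithm guarantees
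$$\operatorname{Regret}_T\le\frac D{2\lambda}+\lambda V_T\quad\text{for all $T$ and all loss sequences.}$$
By feeding the algorithm scaled-down losses, one obtains the same guarantee for every smaller $\lambda$. It therefore gives $\mathcal R(\mathcal X;T,V)\le\sqrt{2DV}$ for all large $V$. Proposition 1 shows that $D(\mathcal X)\le\ln|\mathcal X|$.

**Definition 8.** A finite set $S$ is *inscribed* if there are a $d\times d$ matrix $A$ and an affine function $g$ such that $\|Ax\|^2=g(x)$ on $S$ and $Ax$ is not constant on $S$. A *face* of $\mathcal X$ is its intersection with a nonempty face of $\operatorname{co}(\mathcal X)$. This includes $\mathcal X$ itself.

Thus an inscribed set lies, within its affine hull, on an ellipsoid, an elliptic paraboloid, or a cylinder over one of these.

**Theorem 9.** *For a finite set $\mathcal X\subset\mathbb R^d$, the following are equivalent.*

- **(a)** *$D(\mathcal X)=\ln|\mathcal X|$.*
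- **(b)** *If $\lambda>0$ and an algorithm guarantees $\operatorname{Regret}_T(x)\le B(x)+\lambda V_T$ for all $x$, all $T$ and all loss sequences, then $\sum_{x\in\mathcal X}e^{-2\lambda B(x)}\le1$.*
- **(c)** *Every face of $\mathcal X$ with at least two points is inscribed.*

*Proof sketch.* On an inscribed set, the mean of a distribution determines the total variance of $Ax$. The rows of $A$ can then serve as probes. On a set that is not inscribed, duality gives a perturbation that preserves the mean and raises the variance in every direction along the set. This slack lets us lower the potential of Hedge near the origin. The full proof is in Appendix C.

The Boolean cube lies on a sphere, so every combinatorial set satisfies (c), whatever its size. So do the vertex sets of permutahedra. On all these sets, a guarantee $\sqrt{2DV_T}+\text{const}$ forces $D\ge\ln|\mathcal X|$, because $\sqrt{2DV_T}\le D/(2\lambda)+\lambda V_T$ for every $\lambda$. Furthermore, Hedge with prior $\pi\propto e^{-2\lambda B}$ reproduces any guarantee of the form in (b), up to a factor $1+4\lambda/3$ on $B$.

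Convex position alone is not enough. Hedge is optimal on five points of an ellipse or a parabola. It can be improved on five points of one branch of a hyperbola, because no other conic passes through them.

## 6 Conclusion and Future Works

Combinatorial structure can improve the regret of Hedge as a function of the horizon, but it cannot improve its leading term as a function of the variance alone. We found the tight transition between these two statements and the geometric condition behind the second.

Two quantitative questions remain. When condition (c) fails, our improvement is strict but may be very small, and it would be useful to estimate $D(\mathcal X)$ from the geometry. We also have not determined the shortest horizon for which Theorem 6 holds.

## A Deferred Proofs from Section 3

### Proof of Lemma 3

Throughout, $\ell$ is large in terms of $\delta$. Put
$$K=\delta\ell+1,\qquad\rho=e^{-\delta^2\ell},\qquad J=1+2/\delta^3.$$
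Let $f(s)=e^s$ for $s\le K$ and $f(s)=e^K(1+s-K)$ for $s>K$. This function is convex, with $f'(s)=e^{\min\{s,K\}}$.

The adversary maintains a set $A$ of live actions, initially $S$. With $s_x=\eta r(x)$, define
$$F=\sum_{x\in A}f(s_x),\qquad Z=\sum_{x\in A}f'(s_x),\qquad q(x)=\frac{f'(s_x)}Z\quad(x\in A).$$
Let $\mu$ be the mean of $q$, let $U=\mathbb E_q\|x-\mu\|^2$, and let $\Delta$ be the squared diameter of $A$. Let $H=\{x\in A:s_x\ge\delta\ell\}$. The adversary repeatedly applies the first applicable rule.

1. If some live action has $s_x\ge\ell^2$, stop with $S'=S$.
2. If $q(H)\ge\rho$, stop with $S'=H$.
3. If $U<2\rho\Delta/\delta$, discard all live actions with $\|x-\mu\|^2>2U$.
4. Otherwise, probe a coordinate $i$, chosen below, with reference value $\mu[i]$.

A probe changes each $s_x$ by at most $\eta$, so live actions always satisfy $s_x\le\ell^2+1$. Hence $f'(s_x)\le f(s_x)\le\ell^2f'(s_x)$, and $f(s_x)=f'(s_x)$ outside $H$. It follows that $Z\le F\le\ell^2Z$ at all times. When rule 3 or 4 applies, we also have $F\le(1+\ell^2\rho)Z\le(1+\delta)Z$.

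Let $C$ denote the charge so far. We show by induction that
$$\ln F\ge\ell-J\ln3+(1-4\delta)\frac{\eta^2C}2.\tag{4}$$
Initially $\ln F=\ell$. It suffices to prove that there are at most $J$ discards, each costing at most $\ln3$, and that a probe of charge $c$ gains at least $(1-4\delta)\eta^2c/2$.

**Discards.** By Markov's inequality, a discard keeps at least half of the $q$-mass. The new value of $F$ is therefore at least $Z/2\ge F/3$. The new squared diameter is at most $8U\le16\rho\Delta/\delta\le\sqrt\rho\,\Delta$. Initially $\Delta\le d\le e^{\ell/\delta}$, and rule 3 requires $\Delta\ge1$. So there are at most $J$ discards.

**Choice of coordinate.** Suppose rule 4 applies. By (4), $\max_xq(x)\le e^K\ell^23^Je^{-\ell}\le1/2$. For independent $x,x'\sim q$, this gives $U=\frac12\mathbb E\|x-x'\|^2\ge1/4$. Put
$$v_i=\mu[i](1-\mu[i]),\qquad b_i=\sum_{x\in H}q(x)(x[i]-\mu[i])^2.$$
Then $\sum_iv_i=U$ and $\sum_ib_i\le\rho\Delta\le\delta U/2$. Hence some $i$ has $\delta v_i-b_i\ge\delta/(8d)$. The adversary probes this coordinate. It satisfies $v_i\ge1/(8d)$ and $b_i\le\delta v_i$.

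**Effect of the probe.** By (1), $s_x$ changes by $h_x=\eta\sigma(a-x[i])$, and $\mathbb E_qh_x=\eta|a-\mu[i]|$. On $H$ we use $f(s_x+h_x)\ge f(s_x)+f'(s_x)h_x$. Outside $H$, both arguments are at most $K$, and we use $e^h\ge1+h+(1-\delta)h^2/2$ for $|h|\le\delta$. Since $(a-x[i])^2\ge(\mu[i]-x[i])^2-2|a-\mu[i]|$,
$$\frac{F_{\rm new}-F}Z\ge\eta|a-\mu[i]|+(1-\delta)\frac{\eta^2}2\big(v_i-b_i-2|a-\mu[i]|\big)\ge(1-2\delta)\frac{\eta^2c}2.$$
Thus $F_{\rm new}/F\ge1+(1-3\delta)\eta^2c/2$, and $\ln F$ gains at least $(1-4\delta)\eta^2c/2$. This proves (4).

**Termination.** We always have $F\le\ell^2e^K|S|$, so (4) bounds $C$. Each probe has charge at least $1/(8d)$, so the process stops. Under either stopping rule, $F\le\ell^2e^K|S'|/\rho$. Comparing with (4),
$$\ln\frac{|S|}{|S'|}+(1-4\delta)\frac{\eta^2C}2\le K+\delta^2\ell+2\ln\ell+J\ln3\le(1+2\delta)\delta\ell.$$
This implies (3), since $(1+2\delta)/(1-4\delta)\le1+10\delta$. The two stopping rules give the two alternatives of the lemma. ∎

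### Proof of Theorem 2

The upper bound follows from Proposition 1.

For the lower bound, some set of at most $N-1$ coordinates distinguishes all actions: keep adding a coordinate that splits a class of actions not yet distinguished. By projecting onto these coordinates, we may assume $d\le N$. Fix $\delta\in(0,1/10]$ and put $L=\ln N$. Assume that $L\ge\max\{\ell_\delta/\delta,2/\delta^2\}$ and $V\ge2L/\delta^3$.

The adversary maintains a set $S$, a remaining budget $b$, and a number $G\ge0$ such that the regret against every $x\in S$ is at least $G$. Initially $(S,b,G)=(\mathcal X,V,0)$. Write $\ell=\ln|S|$, $\Phi=\sqrt{2b\ell}$ and $\Phi_0=\sqrt{2VL}$.

While $\ell\ge\delta L$, $b\ge\delta V$ and $G<\Phi_0$, apply Lemma 3 with $\eta=\sqrt{2\ell/b}$. Its hypotheses hold, and we have $\ell/\eta=\Phi/2$ and $\Phi\ge\delta\Phi_0$. Put $\alpha=\ell^{-1}\ln(|S|/|S'|)$ and $\beta=C/b$. Then (3) reads
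$$\alpha+\beta\le(1+10\delta)\delta\le2\delta.$$
In particular, the budget is not exceeded.

In the second alternative of the lemma, the regret is at least $\ell\Phi/2\ge\delta^2L\Phi_0/2\ge\Phi_0$, and the adversary stops. In the first alternative, replace $(S,b,G)$ by $(S',b-C,G+\delta\Phi/2)$. The potential $\Phi$ decreases by
$$\Phi\Big(1-\sqrt{(1-\alpha)(1-\beta)}\Big)\le\frac{\Phi(\alpha+\beta)}{2-2\delta}\le\frac{1+10\delta}{1-\delta}\cdot\frac{\delta\Phi}2.$$

Each such step adds at least $\delta^2\Phi_0/2$ to $G$, so the loop ends. At that point either $G\ge\Phi_0$ or $\Phi\le\sqrt\delta\,\Phi_0$. In all cases the regret is at least
$$\frac{(1-\delta)(1-\sqrt\delta)}{1+10\delta}\,\Phi_0.$$
The total charge is at most $V$. Hence $V_T\le V$ by (2), and at most $8dV\le T$ rounds are used. Taking $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

## B Deferred Proofs from Section 4

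### Proof of Lemma 5

Repeated splitting on nonconstant coordinates gives a query tree of depth at most $d$ with all $N$ actions as leaves. Let $K=\min\{N,1+\lfloor1/(4\gamma)\rfloor\}\ge2$.

We claim that any subtree with $n\ge K$ leaves contains $K$ disjoint subtrees, each with at least $n/(2Kd)$ leaves. If $n\le2Kd$, take $K$ leaves. Otherwise, call a node heavy if it has at least $n/(2Kd)$ leaves below it. Suppose that fewer than $K$ heavy nodes have no heavy child. Then there are fewer than $Kd$ heavy nodes, and they have fewer than $2Kd$ light children. These children cover all $n$ leaves, yet each covers fewer than $n/(2Kd)$. This contradiction proves the claim.

Apply the claim recursively for $j=\max\{1,\lfloor\ln N/\ln(2Kd)\rfloor\}$ levels. Keep one leaf from each final subtree, delete the other branches, and suppress nodes with one child. The result is a query tree with $K^j$ leaves and depth at most $(K-1)j$. Since $(K-1)\ln\frac1{1-\gamma}\le\frac13\le\frac12\ln K$, we obtain $\ln W_\gamma\ge\frac j2\ln K$.

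If $K=N$, we are done. Otherwise $K^3\ge4K\ge1/\gamma$, and
$$\ln W_\gamma\ge\frac{\ln N\,\ln K}{4\ln(2Kd)}\ge\frac{\ln N}{12}\min\Big\{1,\frac{\ln K}{\ln d}\Big\}\ge\frac{\ln N}{36}\min\Big\{1,\frac{\ln(1/\gamma)}{\ln d}\Big\}.\qquad∎$$

### Proof of Theorem 4

Let $\gamma=2V/T$, $\ell=\ln W_\gamma$ and $\eta=\sqrt{\ell/V}\le1$. The adversary walks down a query tree of weight $W_\gamma$. At a node $w$, it uses the potential
$$F=\sum_{x\text{ leaf below }w}(1-\gamma)^{\operatorname{dist}(w,x)}e^{\eta\operatorname{Regret}_t(x)}.$$
Let $i$ be the label of $w$, and let $\mu$ be the fraction of $F$ contributed by leaves with $x[i]=1$.

If $\mu\notin[\gamma,1-\gamma]$, the adversary moves to the child whose share exceeds $1-\gamma$. This does not decrease $F$.

Otherwise it probes $i$ with reference value $\mu$, at a charge $c\ge\gamma/2$. The cumulant generating function of a centered Bernoulli($\mu$) variable has second derivative at least $e^{-|s|}\mu(1-\mu)$ at $s$. So by (1), $\ln F$ increases by at least
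$$\eta|a-\mu|+(e^{-\eta}-1+\eta)\mu(1-\mu)\ge\eta^2c/3.$$
Hence $\ln F\ge\ell+\eta^2C/3$, where $C$ is the charge so far.

The adversary stops at a leaf or as soon as $C>V-1$. By (2), $V_T\le C\le V$, and at most $2V/\gamma=T$ rounds are used. At a leaf, the regret is at least $\ell/\eta=\sqrt{V\ell}$. In the other case, the subtree at $w$ has weight at most $W_\gamma$, so $\ln F\le\ell+\eta\operatorname{Regret}_T$. The regret is then at least $\eta(V-1)/3\ge\sqrt{V\ell}/6$.

Lemma 5 and the bound $\ln(1/\gamma)\ge\frac23\ln(T/V)$ finish the proof, since $6\sqrt{54}<45$. ∎

### Proof of Lemma 7

**Range.** For $s\in[0,1]$, the first term of $f$ lies in $[0,2s\ln(2/v)]$ by convexity. The second lies in $[-s,2\omega]$. By Jensen's inequality,
$$-2m\ln(d/m)\le\sum_i(x[i]+\omega)\ln(x[i]+\omega)\le2d\omega\le2.$$
Finally, $v\le g\le2m$, so $g\ln(g/(2em))\in[-2m,0]$. Summing these estimates gives the first claim.

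**Curvature.** We have $u'(s)=-v+v^2(1+v)/(s+v)^2$, so $g$ is concave. The function $t\mapsto t\ln(t/(2em))$ is nonincreasing on $(0,2m]$ and has second derivative $1/t$. Therefore, with $\kappa=1/f''$,
$$z^\top\nabla^2\varphi(x)z\ge\sum_i\frac{z[i]^2}{\kappa(x[i])}+\frac{\langle\nabla g(x),z\rangle^2}{g(x)}.\tag{5}$$
For $s\in[0,1]$, the formulas for $f''$ and $u'$ give
$$\kappa\le\min\{s+v,\ 1-s+\omega,\ vm(s+\omega)\},$$
$$0\le1-u'\le\min\Big\{2,\frac{4s}{s+v}\Big\},\qquad|u'|\le\min\Big\{1,\frac{2v}{s+v}\Big\}.$$
Together with $vm\ge1$, these imply
$$\begin{aligned}\kappa(1-u')^2&\le16s(1-s)+4\omega,\\ \kappa(u')^2&\le2v\min\{1,ms\}+vm\omega,\\ u&\le\min\big\{s(1-s),\ v\min\{1,ms\}\big\}.\end{aligned}\tag{6}$$
By (F1),
$$\|y\|_\infty\le4,\qquad\sum_iy[i]^2\min\{1,mx[i]\}\le20.\tag{7}$$

Let $c\in[-4,4]$ attain the minimum in $Q_x(y)$, and put
$$b_i=(1-u'(x[i]))(y[i]-c)+u'(x[i])\,y[i].$$
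Since $\sum_iz[i]=0$, we have $\langle y,z\rangle=\sum_ib_iz[i]-c\langle\nabla g(x),z\rangle$. By Cauchy–Schwarz and (5),
$$\langle y,z\rangle^2\le\Big(\sum_i\kappa(x[i])b_i^2+c^2g(x)\Big)\,z^\top\nabla^2\varphi(x)z.$$
The first two lines of (6), together with (7) and $\omega=v/d^2$, give $\sum_i\kappa(x[i])b_i^2\le O(Q_x(y)+v)$. The last line of (6) and $c^2\le2(y[i]-c)^2+2y[i]^2$ give $c^2g(x)\le2Q_x(y)+56v$. ∎

### Proof of Theorem 6

Let $\mathcal D_\varphi$ be the Bregman divergence of $\varphi$, and let $\Gamma=\max\varphi-\min\varphi$ on $\operatorname{co}(\mathcal X)$. Start at the minimizer of $\varphi$, and let $\bar x_{t+1}$ minimize $\eta\langle y_t,x\rangle+\mathcal D_\varphi(x\,\|\,\bar x_t)$ over $\operatorname{co}(\mathcal X)$. With $z_t=\bar x_t-\bar x_{t+1}$, the standard OMD inequality is
$$\operatorname{Regret}_T\le\frac\Gamma\eta+\sum_t\Big(\langle y_t,z_t\rangle-\frac1\eta\mathcal D_\varphi(\bar x_{t+1}\,\|\,\bar x_t)\Big).$$
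The Hessian of $\varphi$ is continuous and positive definite on the compact set $\operatorname{co}(\mathcal X)$, and $\mathcal Y$ is bounded. So $z_t\to0$ uniformly as $\eta\to0$. For $\eta$ below a threshold depending only on $d,m,v$, we therefore have
$$\mathcal D_\varphi(\bar x_{t+1}\,\|\,\bar x_t)\ge\tfrac14z_t^\top\nabla^2\varphi(\bar x_t)z_t.$$
By Lemma 7 and (F2), the $t$-th summand is at most $O(\eta)(\operatorname{Var}_{p_t}(y_t)+v)$. If $V_T\le vT$, the regret is thus at most $\Gamma/\eta+O(\eta vT)$. Take $\eta=\sqrt{\Gamma/(vT)}$, which is below the threshold for large $T$, and bound $\Gamma$ by Lemma 7. ∎

## C Deferred Proof from Section 5

We prove Theorem 9. Taking $B$ constant shows that (b) implies (a).

### (c) implies (b)

Fix an algorithm with the guarantee in (b). Choose $\eta>2\lambda$, $\lambda'\in(\lambda,\eta/2)$ and $\varepsilon>0$. For a face $S$, define at the current time $t$
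$$G(S)=\ln\sum_{x\in S}\exp\big(\eta(\operatorname{Regret}_t(x)-\lambda V_t-B(x))\big).$$
The guarantee implies that $G(S)\le\ln|S|$ at all times.

*Claim.* If $|S|\ge2$, the adversary can extend any history so that, for some face $S'\subsetneq S$, the new value of $G(S')$ is at least the old value of $G(S)$ minus $\varepsilon$.

Starting from $\mathcal X$ and applying the claim at most $N$ times, we reach a singleton, where $G\le0$. Hence $\ln\sum_xe^{-\eta B(x)}\le N\varepsilon$. Letting $\varepsilon\to0$ and $\eta\to2\lambda$ gives (b).

To prove the claim, take $A$ and $g$ for $S$ from Definition 8, scaled so that the rows $a_1,\dots,a_d$ of $A$ have norm at most 1. Since $S$ is a face, some affine function vanishes on $S$ and is positive on $\mathcal X\setminus S$. By adding a large multiple of it to $g$, we may assume that $\|Ax\|^2\le g(x)$ on all of $\mathcal X$.

Put $h(z)=g(z)-\|Az\|^2$. Let $q$ be the distribution on $S$ proportional to the summands of $G(S)$, with mean $\mu$. Let $p$ be the learner's next distribution, with mean $\bar x$. Then
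$$\sum_j\operatorname{Var}_q(a_j)=h(\mu),\qquad\sum_j\operatorname{Var}_p(a_j)\le h(\bar x).\tag{8}$$

Fix $\kappa>0$. Choose $\theta>0$ so that $\lambda|h(z)-h(z')|\le(\lambda'-\lambda)\kappa/2$ whenever $z,z'\in\operatorname{co}(\mathcal X)$ are within distance $\theta$. Then choose $\tau>0$ so small that $\lambda\tau\operatorname{diam}(\mathcal X)^2\le\theta/2$, and that every $y$ with $\|y\|\le\tau$ lies in $\mathcal Y$ and satisfies
$$\ln\mathbb E_qe^{\eta\langle\mu-x,y\rangle}\ge\eta\lambda'\operatorname{Var}_q(y).$$
This choice is uniform in $q$, because tilting by such a loss multiplies variances by at least $e^{-\eta\tau\operatorname{diam}(\mathcal X)}$. Playing such a $y$ increases $G(S)$ by at least
$$\eta\big(\langle\bar x-\mu,y\rangle+\lambda'\operatorname{Var}_q(y)-\lambda\operatorname{Var}_p(y)\big).$$

Suppose that $h(\mu)\ge\kappa$. There are two cases.

- If $\|\bar x-\mu\|>\theta$, the loss $\tau(\bar x-\mu)/\|\bar x-\mu\|$ gains at least $\eta\tau\theta/2$.
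- Otherwise, by (8), the average gain over the $2d$ losses $\pm\tau a_j$ is at least $\eta\tau^2(\lambda'-\lambda)\kappa/(2d)$.

In both cases the adversary can raise $G(S)$ by a fixed positive amount. Since $G(S)$ is bounded above, it reaches $h(\mu)<\kappa$ after finitely many rounds, without decreasing $G(S)$.

Now $h(\mu)=\frac12\mathbb E\|Ax-Ax'\|^2$ for independent $x,x'\sim q$, and $Ax$ takes finitely many values. If $\kappa$ was chosen small enough, some set $S'=\{x\in S:Ax=w\}$ has $q(S')\ge e^{-\varepsilon}$. Then $G(S')\ge G(S)-\varepsilon$. On $S$, the function $\|Ax-w\|^2$ agrees with an affine function, is nonnegative, and vanishes exactly on $S'$. So $S'$ is a face. It is proper because $Ax$ is not constant on $S$. This proves the claim.

### (a) implies (c)

Suppose a face $S$ with $|S|\ge2$ is not inscribed. Let $E$ be the span of $S-S$, and let $\Pi$ be the orthogonal projection onto $E$. Implicit constants below may depend on $S$.

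**A perturbation that raises all variances.** Let
$$\mathcal N=\Big\{\nu\in\mathbb R^S:\ \sum_x\nu(x)=0,\ \sum_x\nu(x)x=0\Big\}.$$
The matrices $\sum_x\nu(x)(\Pi x)(\Pi x)^\top$ with $\nu\in\mathcal N$ form a linear space. Suppose none of them is positive definite on $E$. By separation, some nonzero positive semidefinite $P$ on $E$ is orthogonal to all of them. With $A=P^{1/2}\Pi$, the function $\|Ax\|^2$ is orthogonal to $\mathcal N$, and is therefore affine on $S$. Also, $Ax$ is not constant on $S$. This contradicts our assumption. So, after scaling, some $\nu\in\mathcal N$ satisfies
$$\sum_x\nu(x)\langle x,y\rangle^2\ge\|\Pi y\|^2\qquad\text{for all }y.\tag{9}$$

**A smaller potential on $S$.** Let $\beta(\theta)\in[0,1]$ be a smooth function of $\Pi\theta$ with $\beta(0)=1$ that vanishes for $\|\Pi\theta\|\ge1$. Define
$$\phi(\theta)=\ln\sum_{x\in S}e^{\langle\theta,x\rangle}-\varepsilon\beta(\theta).$$
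Let $q_\theta(x)\propto e^{\langle\theta,x\rangle}$ on $S$. Fix a linear map $z\mapsto\zeta_z$ from $E$ to $\mathbb R^S$ with $\sum_x\zeta_z(x)=0$ and $\sum_x\zeta_z(x)x=z$. Set
$$p_\theta=\begin{cases}q_\theta+\kappa\nu-\varepsilon\zeta_{\nabla\beta(\theta)}&\text{if }\|\Pi\theta\|\le2,\\ q_\theta&\text{otherwise.}\end{cases}$$

For $\|\Pi\theta\|\le2$, all entries of $q_\theta$ are bounded away from zero. Choose $\kappa>0$ small, and then $\varepsilon>0$ much smaller. Then $p_\theta$ is a distribution with mean $\nabla\phi(\theta)$, and $\phi(\theta)\ge\max_{x\in S}\langle\theta,x\rangle$ for all $\theta$. By (9), for $\|\Pi\theta\|\le2$,
$$\operatorname{Var}_{p_\theta}(y)-y^\top\nabla^2\phi(\theta)y\ge(\kappa-O(\varepsilon))\|\Pi y\|^2\ge\frac\kappa2\|\Pi y\|^2.\tag{10}$$

We deduce that for all sufficiently small $\eta$, all $\theta$ and all $y\in\mathcal Y$,
$$\phi(\theta-\eta y)-\phi(\theta)\le\ln\mathbb E_{p_\theta}e^{-\eta\langle x,y\rangle}.\tag{11}$$
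Indeed, $\|\Pi y\|$ is bounded on $\mathcal Y$. If $\|\Pi\theta\|>2$, then $\beta$ vanishes at both points and (11) is an equality. Otherwise, the two sides have the same value and first derivative at $\eta=0$. Their second derivatives at $\eta=0$ are separated by (10), and their third derivatives are uniformly $O(\|\Pi y\|^3)$. Taylor's theorem gives (11).

**The algorithm.** Put $Z(\theta)=e^{\phi(\theta)}+\sum_{x\in\mathcal X\setminus S}e^{\langle\theta,x\rangle}$ and $\theta_t=-\eta\sum_{s<t}y_s$. In round $t$, draw from $p_{\theta_t}$ with probability $e^{\phi(\theta_t)}/Z(\theta_t)$, and play each $x\notin S$ with probability $e^{\langle\theta_t,x\rangle}/Z(\theta_t)$. By (11),
$$Z(\theta_{t+1})\le Z(\theta_t)\,\mathbb E_{p_t}e^{-\eta\langle x,y_t\rangle}.$$
Also $Z(\theta)\ge e^{\langle\theta,x\rangle}$ for every $x\in\mathcal X$. For all small $\lambda$, the proof of Proposition 1 now gives
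$$\operatorname{Regret}_T\le\Big(\frac1{2\lambda}+\frac23\Big)\ln Z(0)+\lambda V_T.$$
Letting $\lambda\to0$ yields $D(\mathcal X)\le\ln Z(0)=\ln\big(N-|S|(1-e^{-\varepsilon})\big)<\ln N$, so (a) fails. ∎
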